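# How many random complexes does a disjunct design identify?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population $[t]$ hides a family $\Gamma$ of $k$-subsets, the positive complexes, and a pool tests positive when it contains one of them. An $s$-disjunct design identifies every $\Gamma$ with at most $s$ members by deleting the $k$-sets that lie in negative pools. Macula, Rykov and Yekhanin observed that disjunct matrices built from Reed–Solomon codes cope with more than $s$ positives when these are random. We ask how much of this gain is shared by all $s$-disjunct designs.

Let $k$ be fixed, $\ln t=o(s)$, $s=o(t/\ln t)$ and $n/s\to\infty$. We prove that every $s$-disjunct design with at most $n$ pools identifies, with high probability, a uniformly random family of up to
$$(1-o(1))\left(\frac{s}{\ln(n/s)}\right)^{k}\ln\frac{n}{\ln t}$$
complexes. If $n/s^2\to\infty$ and $s$ confirmatory tests are allowed, then $n$ may be replaced by $n/s$ in this formula. If $n/s^{k+1}\to\infty$ and a vanishing fraction of the complexes may be missed, it may be replaced by $n/s^k$. All three bounds are sharp, including the constant, in a range that contains $t=s^A$, $n=s^c$ for all fixed $A>1$ and $c>k+1$. The first two are sharp for the deletion rule, and the third for every decoder.

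## 1. Group testing for random complexes

A pooling design is usually built for a stated bound on the number of positives, and that bound is often a guess. It is therefore useful to know how the design behaves when the bound is exceeded. Macula, Rykov and Yekhanin [11] used $\alpha$-almost disjunct matrices in a two-stage search for complexes. They pointed out that the $s$-disjunct matrices obtained from Reed–Solomon codes remain disjunct for most sets of somewhat more than $s$ columns. Their computation rests on the weight distribution of an MDS code.

We ask whether any such structure is needed. *If we know only that a design is $s$-disjunct and has $n$ pools, how many random complexes must it identify?* We know of no earlier treatment of this question. Related work is discussed in Section 6.

We write $[t]=\{1,\dots,t\}$, and a $k$-set is a subset of $[t]$ of size $k$. A *design* is a list of subsets of $[t]$, called *pools*. The family $\Gamma$ of positive complexes consists of $d$ distinct $k$-sets chosen uniformly at random, as in [11]. A pool is *positive* if it contains a member of $\Gamma$, and *negative* otherwise. Classical group testing is the case $k=1$.

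Throughout, $k$ is fixed, $t\to\infty$, and the other parameters may depend on $t$. "With high probability" means with probability $1-o(1)$. Except in Proposition 2, we assume
$$\frac{s}{\ln t}\to\infty,\qquad \frac{s\ln t}{t}\to0. \tag{1}$$
The answer is expressed by the function
$$\Delta(s,w)=\left(\frac{s}{\ln(w/s)}\right)^{k}\ln\frac{w}{\ln t}.$$

Let $j\in\{0,1,k\}$ and suppose $n/s^{j+1}\to\infty$. Theorem 1 shows that every $s$-disjunct design with at most $n$ pools handles $(1-o(1))\Delta(s,n/s^j)$ random complexes, in the following sense.

- For $j=0$, it finds $\Gamma$ in one stage.
- For $j=1$, it finds $\Gamma$ with at most $s$ confirmatory tests.
- For $j=k$, it finds all but $o(d)$ complexes in one stage.

When $n$ is polynomial in $s$, the gain over the worst case is thus at least a constant factor for $k=1$ and $\ln t=s^{o(1)}$. For $k\ge2$ it is polynomial, from $s$ to order $s^k/(\ln s)^{k-1}$. Theorem 2 gives matching designs under further growth conditions on $n$. Proposition 2 shows that for $k=1$ the deletion rule may gain essentially nothing when $s\to\infty$ and $s=o(\ln t)$.

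## 2. Disjunct designs and their thinnings

**Definition 1.** A design is *$s$-disjunct* (for $k$-complexes) if, for every $k$-set $X$ and every $R\subseteq[t]\setminus X$ with $|R|\le s$, some pool contains $X$ and misses $R$. We say that such a pool *serves* $(X,R)$.

These are the cover-free $(s,k)$-codes of [5]. For $k=1$ their incidence matrices are the usual $s$-disjunct matrices.

The condition is essentially forced on any worst-case design, whatever its decoder. Suppose a design distinguishes all families of at most $s+1$ complexes. Given $X$ and $R$, fix $x\in X$ and consider the complexes $(X\setminus\{x\})\cup\{r\}$ with $r\in R$. A pool that distinguishes this family from the same family with $X$ added must serve $(X,R)$.

**Definition 2.** Let $\mathcal F$ be a family of pools that contain the $k$-set $X$. Let $\tau(\mathcal F)$ be the least size of a subset of $[t]\setminus X$ that meets every member of $\mathcal F$, with $\tau(\mathcal F)=\infty$ if there is none. We call $X$ *$(s,w)$-protected* if the design has such a family with $|\mathcal F|\le w$ and $\tau(\mathcal F)>s$.

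In an $s$-disjunct design with $n$ pools, every $k$-set is $(s,n)$-protected. It will turn out that protection by fewer pools is better against random complexes. The next lemma reduces the number of pools for all but a few $k$-sets.

**Lemma 1.** *Take an $s$-disjunct design with at most $n$ pools. Let $j\in\{0,1,k\}$, and let $\sigma$ be an integer with $1\le\sigma\le s/k$. There is a set $E$ of at most $st^{j-1}$ $k$-sets such that every $k$-set outside $E$ is $(s-k\sigma,\,n/\sigma^j)$-protected.*

**Proof.** For $j=0$, take $E=\emptyset$.

For $j=1$, start with $E=\emptyset$. While some $k$-set lies in more than $n/\sigma$ pools that contain no member of $E$, add it to $E$. Each addition uses up more than $n/\sigma$ pools, so at the end $|E|\le\sigma$.

Let $X\notin E$. Form $R$ by choosing an element of $S\setminus X$ for each $S\in E$. The pools that contain $X$ and miss $R$ contain no member of $E$, so there are at most $n/\sigma$ of them. By Definition 1 they have $\tau>s-|R|\ge s-\sigma$.

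For $j=k$, write $X=\{x_1<\dots<x_k\}$ and let $\mathcal G_0$ be the whole design. For $i=1,\dots,k$, build a set $R_i$ from the empty set as follows. While some element other than $x_1,\dots,x_{i-1}$ lies in more than $|\mathcal G_{i-1}|/\sigma$ pools of $\mathcal G_{i-1}$ that miss $R_i$, add the least such element to $R_i$. Then let $\mathcal G_i$ consist of the pools of $\mathcal G_{i-1}$ that contain $x_i$ and miss $R_i$.

As before, $|R_i|\le\sigma$ and $|\mathcal G_i|\le|\mathcal G_{i-1}|/\sigma$. Let $E$ consist of the $X$ that meet one of their sets $R_i$. The set $R_i$ is determined by $x_1,\dots,x_{i-1}$ and contains none of them, so at most $t^{i-1}\sigma t^{k-i}$ sets $X$ meet it. Hence $|E|\le k\sigma t^{k-1}\le st^{k-1}$.

For $X\notin E$, the family $\mathcal G_k$ consists of all pools that serve $(X,\bigcup_iR_i)$. It has at most $n/\sigma^k$ members, and $\tau(\mathcal G_k)>s-k\sigma$. □

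## 3. Decoding

Call a $k$-set a *candidate* if it lies in no negative pool. Every positive complex is a candidate. The other candidates are *false*. Fix a set $E$ as in Lemma 1. It is computed from the design before any test is made.

**Algorithm 1.** Test all pools and report every candidate outside $E$. Treat the candidates in $E$ in one of two ways.

(a) Test each of them as a pool by itself, and report it if it is positive.

(b) Discard them.

Version (a) is a trivial two-stage algorithm in the sense of [11], and version (b) has one stage. If all false candidates lie in $E$, then (a) returns $\Gamma$ and (b) returns $\Gamma\setminus E$.

**Example 1.** Suppose $X$ lies in exactly $s+1$ pools, and these split $[t]\setminus X$ into equal parts. For $k=1$ this happens at every point of a projective plane of order $s$ whose lines are the pools. Then $s+1$ well-chosen complexes make $X$ a false candidate. A random complex, however, lies in a given one of these pools with probability about $s^{-k}$. So about $s^k\ln s$ random complexes are needed, as in the coupon collector's problem.

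If $X$ lies in $w\gg s$ pools, these can be larger. Random pools of density $a$ have $\tau>s$ roughly when $we^{-as}>s$, which allows $a\approx\ln(w/s)/s$. They all become positive when $da^k\approx\ln w$. This explains the shape of $\Delta$. The next section shows that no choice of pool sizes and overlaps does appreciably worse.

## 4. Analysis of the decoding

We use two standard inequalities.

- *McDiarmid's inequality* [13]. Suppose a function $Z$ of $m$ independent variables changes by at most $1$ when one variable is changed. Then $\mathrm{Prob}(Z\le \mathbb EZ-x)\le e^{-2x^2/m}$ for $x>0$.
- *Finner's inequality* [8]. Let the variables $\xi_v$ be independent, and let each event $A_i$ depend only on the $\xi_v$ with $v\in V_i$. If $y_i\ge0$ and $\sum_{i:\,v\in V_i}y_i\le1$ for every $v$, then $\mathrm{Prob}(\bigcap_iA_i)\le\prod_i\mathrm{Prob}(A_i)^{y_i}$.

The first lemma will let us replace random complexes by random single elements.

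**Lemma 2.** *Let $\mathcal L$ be a finite set, and let $\beta$ assign nonnegative weights to its subsets. Select each subset $A$ independently with probability $1-e^{-\beta(A)}$, and let $\Pi(\beta)$ be the probability that the selected subsets cover $\mathcal L$. If $\gamma$ is another such weight function and*
$$\sum_{A\supseteq U}\beta(A)\le\sum_{A\supseteq U}\gamma(A)\quad\text{for every nonempty }U\subseteq\mathcal L,$$
*then $\Pi(\beta)\le\Pi(\gamma)$.*

**Proof.** Let $U$ be the random uncovered part of $\mathcal L$. Fix $A$, and let $\Pi_1$ and $\Pi_0$ be the covering probabilities when $A$ is forced to be selected and unselected, respectively. Then
$$\frac{\partial\Pi}{\partial\beta(A)}=e^{-\beta(A)}(\Pi_1-\Pi_0)=\mathrm{Prob}(\emptyset\ne U\subseteq A).$$
Along the path $\beta_x=(1-x)\beta+x\gamma$ we therefore have
$$\frac{d}{dx}\Pi(\beta_x)=\mathbb E\Big[\mathbf 1_{U\ne\emptyset}\sum_{A\supseteq U}\big(\gamma(A)-\beta(A)\big)\Big]\ge0.\qquad\square$$

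The second lemma deals with single elements. It has two rounds. In the first, $\tau$ can fall by at most one for each element drawn. In the second, the surviving pools behave at worst like coupons.

**Lemma 3.** *Assume (1), fix $0<\eta<1/4$, and suppose $K=\ln(w/s)\to\infty$. Let $\mathcal F$ be a family of at most $w$ pools containing $X$, with $\tau(\mathcal F)>s$. Put*
$$b=\left\lceil\frac{Kt}{(1-3\eta)s}\right\rceil,\qquad \mathcal L=\{P\in\mathcal F:|P\setminus X|\le b\}.$$
*Mark each element of $[t]\setminus X$ independently with probability $1-e^{-\lambda}$, where $\lambda b\le(1-\eta)\ln(w/\ln t)$. For large $t$, the probability that every pool of $\mathcal L$ contains a mark is at most $2t^{-k-1}$.*

**Proof.** If $X$ itself belongs to $\mathcal F$, the probability is $0$, so assume it does not. Put
$$\nu_0=\frac{\eta s}{3K},\qquad \lambda_1=\frac{(1-3\eta)s}{t},\qquad \lambda_2=\frac1b\max\Big\{0,\ \ln\frac{\nu_0}{(k+1)\ln t}\Big\}.$$
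We have $\lambda_1b\ge K$ and $\ln(w/\ln t)=K+\ln(s/\ln t)\ge K$. Therefore
$$(\lambda_1+\lambda_2)b\ \ge\ \ln\frac{w}{\ln t}-\ln K-O(1)\ \ge\ (1-\eta)\ln\frac w{\ln t}.$$
By monotonicity we may take $\lambda=\lambda_1+\lambda_2$, and mark in two independent rounds with parameters $\lambda_1$ and $\lambda_2$.

*First round.* This round amounts to a Poisson number of independent uniform draws from $[t]\setminus X$, with mean at most $(1-3\eta)s$. The number exceeds $m=\lfloor(1-2\eta)s\rfloor$ with probability at most $e^{-cs}$, where $c=c(\eta)>0$. At this cost we may assume that exactly $m$ draws are made.

Let $\mathcal L'$ be the family of pools of $\mathcal L$ that miss all the draws, and put $Z=\tau(\mathcal L')$. Let $H$ be the number of pools of $\mathcal F\setminus\mathcal L$ that miss all the draws. For large $t$ we have $bm/t\ge(1+\eta)K$, so
$$\mathbb EH\le we^{-bm/t}\le se^{-\eta K}=o(s).$$

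Every pool of $\mathcal F$ can be met by using the draws, $Z$ further elements for $\mathcal L'$, and one element for each of the $H$ other pools. Hence $m+Z+H>s$, and so $\mathbb EZ\ge3\eta s/2$ for large $t$.

Changing one draw changes $Z$ by at most $1$, because the old draw meets every pool that newly survives. McDiarmid's inequality gives
$$\mathrm{Prob}(Z<\eta s)\le e^{-\eta^2s/2}.$$

*Second round.* Fix an outcome of the first round with $Z\ge\eta s$. Choose weights $y_P\ge0$ for $P\in\mathcal L'$, subject to $\sum_{P\ni v}y_P\le1$ for all $v\notin X$, so that $\nu=\sum_Py_P$ is as large as possible. We claim that $\nu\ge\nu_0$.

By linear programming duality, some probability distribution on $[t]\setminus X$ gives mass at least $1/\nu$ to each $P\in\mathcal L'$. Take $\lceil2\nu K\rceil$ samples from it. On average they miss at most $we^{-2K}=se^{-K}$ pools of $\mathcal L'$, and each missed pool can be met by one more element. Thus
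$$\eta s\le Z\le2\nu K+1+se^{-K},$$
which proves the claim for large $t$.

If $\lambda_2=0$, the nonempty family $\mathcal L'$ receives no marks. Otherwise, by Finner's inequality, every pool of $\mathcal L'$ receives a mark with probability at most
$$\prod_{P\in\mathcal L'}\big(1-e^{-\lambda_2b}\big)^{y_P}\le\exp\big(-\nu_0e^{-\lambda_2b}\big)=t^{-k-1}.$$
The two error terms of the first round are $o(t^{-k-1})$ by (1). □

**Proposition 1.** *Assume (1), let $w/s\to\infty$, fix $\varepsilon>0$, and let $d\le(1-\varepsilon)\Delta(s,w)$. For large $t$, an $(s,w)$-protected $k$-set $X$ is a false candidate with probability at most $4t^{-k-1}$.*

**Proof.** Let $\mathcal F$ be the protecting family. If $X$ is a false candidate, then choosing one element of $S\setminus X$ for each $S\in\Gamma$ gives a set that meets every pool of $\mathcal F$. This is impossible if $d\le s$, so we may assume $d>s$.

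Fix $\eta>0$ small in terms of $\varepsilon$ and $k$, and define $K$, $b$ and $\mathcal L$ as in Lemma 3. By (1), we have $b\to\infty$ and
$$\Delta(s,w)/t^k\le(s/t)(1+\ln t)\to0.$$

Put $\theta=(1+\eta)d/\binom tk$, so that $\theta\to0$. Form $\Gamma'$ by including each $k$-set other than $X$ independently with probability $1-e^{-\theta}$. The size of $\Gamma'$ is binomial with mean $(1+\eta-o(1))d$, so it is at least $d$ with probability at least $1/2$. In that event, a random $d$-subfamily of $\Gamma'$ is distributed as $\Gamma$ conditioned on $X\notin\Gamma$. Consequently
$$\mathrm{Prob}(X\text{ is a false candidate})\le2\,\mathrm{Prob}(\text{every }P\in\mathcal L\text{ contains a member of }\Gamma'). \tag{2}$$

Put $\lambda=\theta\big(\binom{k+b}{k}-1\big)/b$. For $A\subseteq\mathcal L$, let $\beta(A)$ be $\theta$ times the number of $k$-sets $S\ne X$ with $\{P\in\mathcal L:S\subseteq P\}=A$. Let $\gamma(A)$ be $\lambda$ times the number of elements $v\notin X$ with $\{P\in\mathcal L:v\in P\}=A$. Then $\Pi(\beta)$ is the probability on the right of (2), and $\Pi(\gamma)$ is the probability in Lemma 3.

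Let $U\subseteq\mathcal L$ be nonempty. The pools in $U$ have $X$ and some $u\le b$ further elements in common. The function $u\mapsto\binom{k+u}{k}-1$ is convex on $[0,b]$ and vanishes at $0$. Hence
$$\sum_{A\supseteq U}\beta(A)=\theta\left(\binom{k+u}{k}-1\right)\le\lambda u=\sum_{A\supseteq U}\gamma(A),$$
and Lemma 2 gives $\Pi(\beta)\le\Pi(\gamma)$. Finally,
$$\lambda b\le(1+\eta+o(1))\,d\,\Big(\frac bt\Big)^k\le\frac{(1+\eta+o(1))(1-\varepsilon)}{(1-3\eta)^k}\,\ln\frac w{\ln t}.$$
For small $\eta$ this is at most $(1-\eta)\ln(w/\ln t)$. Lemma 3 and (2) complete the proof. □

**Theorem 1.** *Assume (1), and fix $\varepsilon>0$ and $j\in\{0,1,k\}$. Put $w=n/s^j$ and suppose $w/s\to\infty$. For large $t$, every $s$-disjunct design with at most $n$ pools has a set $E$ of at most $st^{j-1}$ $k$-sets with the following property. If*
$$d\le(1-\varepsilon)\,\Delta(s,w),$$
*then, with probability at least $1-4/t$, all false candidates lie in $E$. In particular, the following hold with this probability.*

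1. *If $j=0$, the candidates are exactly the positive complexes.*
2. *If $j=1$, Algorithm 1(a) returns $\Gamma$ after at most $s$ confirmatory tests.*
3. *If $j=k$, Algorithm 1(b) returns $\Gamma\setminus E$. Here $\mathbb E|\Gamma\cap E|=O(ds/t)=o(d)$.*

**Proof.** Apply Lemma 1 with $\sigma=\lfloor\eta s\rfloor$, where $\eta>0$ is a small constant. Every $k$-set outside $E$ is $(s',w')$-protected, where $s'=s-k\sigma\ge(1-k\eta)s$ and $w'=n/\sigma^j$. Since $w\le w'=O(w)$ and $w/s\to\infty$,
$$\Delta(s',w')\ge\big((1-k\eta)^k-o(1)\big)\Delta(s,w).$$
For small $\eta$ this gives $d\le(1-\varepsilon/2)\Delta(s',w')$. Now apply Proposition 1 and sum over at most $t^k$ sets $X$. The last assertion holds because $\mathbb E|\Gamma\cap E|=d|E|/\binom tk$. □

For $k=1$, part 1 says that the incidence matrix is $(1-4/t)$-almost $d$-disjunct in the sense of [11]. In part 3, all of $\Gamma$ is found with high probability if $ds=o(t)$.

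A design with more than $t^k$ pools is of no use, since each $k$-set could be tested by itself. For all other designs there is a bound that does not involve $n$.

**Corollary 1.** *Assume (1) and fix $\varepsilon>0$. For large $t$, every $s$-disjunct design with at most $t^k$ pools identifies $d$ random complexes in one stage, with probability at least $1-4/t$, provided that*
$$d\le(1-\varepsilon)\frac{s^k}{(k\ln t)^{k-1}}.$$

**Proof.** Take $j=0$ and $n=t^k$. Then $\ln(n/\ln t)\ge\ln(n/s)$ and $\ln(n/s)\le k\ln t$. □

## 5. A class of weakest $s$-disjunct designs

We now show that the three bounds of Theorem 1 are attained. The idea is to fix a set $Y$ of size $k-j$, and to protect the $k$-sets containing $Y$ only by pools that are nearly as large as disjunctness allows.

**Theorem 2.** *Assume (1), fix $\varepsilon>0$ and $j\in\{0,1,k\}$, and put $w=n/s^j$. Suppose that*
$$n\ge6k\,s^{k+1}\ln t,\qquad \ln n=o(s),\qquad \ln\ln t=o\big(\ln(w/s)\big). \tag{3}$$
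*For large $t$ there is an $s$-disjunct design with at most $n$ pools such that the following hold whenever $(1+\varepsilon)\Delta(s,w)\le d=o(t^k)$.*

1. *With high probability there are at least $(1-o(1))\,t^j/j!$ false candidates.*
2. *If $j=k$, take any decoder that maps the outcomes to a list of at most $d$ $k$-sets. With high probability its list contains only $o(d)$ positive complexes.*

Since $s=o(t)$, the number in part 1 exceeds $st^{j-1}$. So the conclusion of Theorem 1 fails for every choice of $E$.

**Proof.** Put $K=\ln(w/s)$. By (3), we have $K\to\infty$, $K=o(s)$ and
$$\Delta(s,w)=(1-o(1))(s/K)^k\ln w.$$
Fix $\eta>0$ small in terms of $\varepsilon$ and $k$. In checking Definition 1 it suffices to take $|R|=s$, so there are at most $t^{s+k}$ pairs $(X,R)$ to serve.

*The old pools.* A random pool that includes each element independently with probability $1/(s+1)$ serves a given pair with probability at least $1/(e(s+1)^k)$. By the union bound, there is an $s$-disjunct design with $\lceil e(s+1)^k(s+k+1)\ln t\rceil\le n/(2k)$ pools.

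Fix a set $Y$ of size $k-j$. Replace each pool $P\supseteq Y$ of this design by the pools $P\setminus\{y\}$ with $y\in Y$. When $j=k$, this deletes every pool. At most $n/2$ pools remain, and none contains $Y$. They still serve every pair $(X,R)$ with $X\not\supseteq Y$, since we may use an element $y\in Y\setminus X$.

*The new pools.* Add $\lfloor n/2\rfloor$ independent pools $Y\cup Q$, where $Q$ includes each element outside $Y$ independently with probability
$$a=(1-\eta)K/s.$$
Note that $1/s\le a=o(1)$. If $X\supseteq Y$, the expected number of new pools that serve $(X,R)$ is
$$\lfloor n/2\rfloor a^j(1-a)^s\ \ge\ \frac w3\,e^{-(1-\eta+o(1))K}\ =\ \frac s3\,e^{(\eta-o(1))K}\ \ge\ (s+k+1)\ln t.$$
The last step uses $\ln\ln t=o(K)$. So all these pairs are served with probability at least $1-1/t$.

Also, $\ln n=K+(j+1)\ln s=o(at)$ by (1). By the Chernoff bound, with high probability every $Q$ has size between $(1-\eta)at$ and $(1+\eta)at$. Fix a choice of new pools with both properties. The resulting design is $s$-disjunct and has at most $n$ pools.

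*Part 1.* Each new pool contains at least a fraction $f=((1-2\eta)K/s)^k$ of all $k$-sets. For small $\eta$, it is therefore negative with probability at most
$$(1-f)^d\le e^{-df}\le w^{-1-\varepsilon/2}. \tag{4}$$

There are $\binom{t-k+j}{j}=(1-o(1))t^j/j!$ $k$-sets that contain $Y$. They lie in no old pool, and each new pool contains at most a fraction $(2a)^j$ of them. By (4), the expected fraction of them that lie in a negative pool is at most
$$n(2a)^jw^{-1-\varepsilon/2}\le(2\ln w)^jw^{-\varepsilon/2}=o(1).$$
The expected fraction of them that belong to $\Gamma$ is $d/\binom tk=o(1)$. By Markov's inequality, with high probability all but a fraction $o(1)$ of them are false candidates.

*Part 2.* Let $j=k$, so that all pools are new. By (4), the expected number of negative pools is at most $s^kw^{-\varepsilon/2}$. With high probability there are at most $h=s^kw^{-\varepsilon/4}$ of them. Since $n\le w^{k+1}$ and $d\ge(s/\ln w)^k$, the number of outcomes with at most $h$ negative pools is at most $(n+1)^h=e^{o(d)}$.

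On these outcomes the decoder uses at most $e^{o(d)}$ different lists. For fixed $\delta>0$, a given list contains at least $\delta d$ members of $\Gamma$ with probability at most
$$2^d\left(d\Big/\binom tk\right)^{\delta d}=e^{-\omega(d)}.$$
The union bound over the lists finishes the proof. □

**Example 2.** Let $t=s^A$ and $n=s^c$, where $A>1$ and $c>k+1$ are fixed. Then (1) and (3) hold, and the two theorems give the sharp value
$$\Delta(s,n/s^j)=(1+o(1))\,\frac{c-j}{(c-j-1)^k}\cdot\frac{s^k}{(\ln s)^{k-1}}.$$
The table shows two cases, with factors $1+o(1)$ omitted.

| | No false candidates | At most $s$ confirmatory tests | Almost all complexes, any decoder |
|---|---|---|---|
| $k=1$, $n=s^3$ | $\tfrac32s$ | $2s$ | $2s$ |
| $k=2$, $n=s^4$ | $\tfrac49\,s^2/\ln s$ | $\tfrac34\,s^2/\ln s$ | $2s^2/\ln s$ |

For smaller designs the guaranteed effect of the confirmatory stage is greater. Let $k=1$, $t=s^A$ and $n=O(s^2\ln t)$. Theorem 1 guarantees $(2-o(1))s$ random positives in one stage, and $(1-o(1))\,s\ln s/\ln\ln s$ with $s$ confirmatory tests.

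Assumption (1) requires $s$ to be large compared with $\ln t$. In the opposite range the gain can disappear, even for matrices with $O(s^2\ln t)$ rows.

**Proposition 2.** *Let $k=1$ and fix $0<\varepsilon<1$. Suppose $s\to\infty$ and $s\le(\varepsilon/32)\ln t$. For large $t$ there is an $s$-disjunct matrix with $t$ columns and $O(\varepsilon^{-2}s^2\ln t)$ rows for which $d=\lceil(1+\varepsilon)s\rceil$ random positives leave at least $\sqrt t/2$ false candidates with high probability.*

**Proof.** Divide the rows into $B=\lceil16s/\varepsilon\rceil$ blocks of $\rho=\lceil11(s+2)\varepsilon^{-1}\ln t\rceil$ rows each, and put $h=\lceil(1+\varepsilon/2)s\rceil$. Generate the columns independently. A column chooses $h$ blocks uniformly, and one of these uniformly as its *full* block. It is $1$ throughout the full block, and $0$ outside the chosen blocks. In the other chosen blocks its entries are independently $1$ with probability $1/(s+1)$.

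Fix a column and $s$ others, and condition on their choices of blocks. At least $h-1-s\ge\varepsilon(s+1)/4$ blocks chosen by the first column are full for none of these $s+1$ columns. Each row of such a block independently has a $1$ in the first column and $0$ in the others with probability at least $1/(e(s+1))$. The probability that no row does so is at most $e^{-\varepsilon\rho/(4e)}\le t^{-s-2}$. Hence the matrix is $s$-disjunct with probability at least $1-1/t$.

The full blocks of the $d$ positive columns are independent and uniform. The expected number of distinct ones is at least $d-d^2/(2B)\ge d-\varepsilon s/8$. By McDiarmid's inequality there are at least $h$ distinct ones with high probability.

Given this, each other column independently chooses all its blocks among them with probability at least $2^{-B}\ge t^{-1/2}$. Such a column is a false candidate. Thus, with high probability over the matrix and $\Gamma$ together, there are at least $\sqrt t/2$ false candidates. By averaging, some $s$-disjunct matrix has the stated property. □

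## 6. Remarks

The closest earlier results deduce almost disjunctness from more information than disjunctness, and they concern $k=1$. Proposition 2 of [11] uses the weight distribution of a linear MDS code. Mazumdar [12] uses the minimum and average distances of a constant-weight code, and Barg and Mazumdar [3] use its distance distribution and dual distance. Inan, Kairouz, Wootters and Özgür [9] and Tran and Scarlett [16] analyze the Reed–Solomon construction itself. Noonan and Zhigljavsky [14] examine numerically the use of $2$-disjunct matrices with more than two positives. Theorem 1 assumes nothing about weights, distances or pool sizes, and it covers complexes of every fixed size.

The general bound can exceed what the distance criterion of [12] gives, even for the matrices of [11]. The matrix of $\mathrm{RS}(q,r)$ has $q^r$ columns, each $(\lfloor q/(r-1)\rfloor,\,q+1)$-protected. Let $r\to\infty$ with $r\ln r=o(\ln q)$. Proposition 1 and the union bound then allow $(1-o(1))\,q\ln q/(r\ln r)$ random positives, which is of larger order than $q$. The criterion of [12] adds up pairwise overlaps, and so stops at about $q$.

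Our results do not reduce the number of pools needed when $\Gamma$ is known in advance to be random. Designs made for that setting use far fewer pools; see [2], and see [6] for almost cover-free codes. What we determine is the performance that comes automatically with a worst-case guarantee.

Several ingredients are borrowed. The greedy deletion in Lemma 1 is of the kind used in lower bounds for disjunct matrices [4]. Lemma 2 is an interpolation argument in the manner of Slepian's Gaussian comparison [15]. The bound on $\nu$ in Lemma 3 is a form of Lovász's relation between integral and fractional covers [10], proved by sampling as in [1]. Covering times of general coupon collectors are studied in [7].

Two cases remain open. First, for $j=k$ and $n=s^{k+1}(\ln t)^{O(1)}$, the last condition in (3) fails, and we do not know whether Theorem 1 is sharp. Second, Proposition 2 concerns only the deletion rule with $k=1$. We do not know what gain is guaranteed for $s=O(\ln t)$ when $k\ge2$, or when other decoders are allowed.

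## References

[1] N. Alon, Transversal numbers of uniform hypergraphs, Graphs Combin. 6 (1990) 1–4.

[2] B. Austhof, L. Reyzin, E. Tani, Non-adaptive learning of random hypergraphs with queries, 2025.

[3] A. Barg, A. Mazumdar, Group testing schemes from codes and designs, arXiv:1510.02873.

[4] A.G. D'yachkov, V.V. Rykov, Bounds on the length of disjunctive codes, Problemy Peredachi Informatsii 18 (3) (1982) 7–13.

[5] A.G. D'yachkov, P. Vilenkin, A.J. Macula, D.C. Torney, Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others, J. Combin. Theory Ser. A 99 (2002) 195–218.

[6] A.G. D'yachkov, I.V. Vorobyev, N.A. Polyanskii, V.Yu. Shchukin, Almost cover-free codes and designs, arXiv:1410.8566.

[7] V. Falgas-Ravry, J. Larsson, K. Markström, Speed and concentration of the covering time for structured coupon collectors, arXiv:1601.04455.

[8] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893–1901.

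[9] H.A. Inan, P. Kairouz, M. Wootters, A. Özgür, On the optimality of the Kautz–Singleton construction in probabilistic group testing, IEEE Trans. Inform. Theory 65 (2019) 5592–5603.

[10] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975) 383–390.

[11] A.J. Macula, V.V. Rykov, S. Yekhanin, Trivial two-stage group testing for complexes using almost disjunct matrices, Discrete Appl. Math. 137 (2004) 97–107.

[12] A. Mazumdar, Nonadaptive group testing with random set of defectives, arXiv:1503.03597.

[13] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[14] J. Noonan, A. Zhigljavsky, Random and quasi-random designs in group testing, arXiv:2101.06130.

[15] D. Slepian, The one-sided barrier problem for Gaussian noise, Bell System Tech. J. 41 (1962) 463–501.

[16] T.-K. Tran, J. Scarlett, Improved constants in the Kautz–Singleton construction for probabilistic group testing, arXiv:2611.25468.
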